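# A Short Proof of a Corrected Oracle Property for Bridge Penalized Modal Regression in Partially Linear Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Zhang stated an oracle property for modal regression with an adaptive bridge penalty in the partially linear additive model. We give a short proof of a corrected form of it. The rate and the limit law come from one linearization of the score, proved by Chebyshev's inequality. Sparsity comes from a deterministic property of the penalty. The results concern local maximizers. Besides the usual conditions on the design and the error, they assume a fixed number of identifiable relevant components, smoothness $r>1/2$, and small penalties on these components. The number of irrelevant components is arbitrary. For $r\le1$, the limit law also assumes bounded bivariate densities. It contains a bias term and a variance term that are missing from the original statement. Under our conditions the original limit holds exactly when both are negligible, and examples show that neither need be.

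**Keywords:** High Dimensional Data, Partially Linear Additive Model, Modal Regression, Oracle Property, Adaptive Bridge, B-spline

## 1. Introduction

A variable selection method has the oracle property if it discards the irrelevant covariates and estimates the remaining effects as well as if they had been singled out in advance. We study this property for the partially linear additive model

$$Y=X^T\beta^0+\sum_{l=1}^{d_n}g_l(Z_l)+\varepsilon,\tag{1}$$

where $X\in\mathbb R^{p_n}$ and $Z\in[0,1]^{d_n}$, and the dimensions may grow with the sample size $n$.

Yao, Lindsay and Li [2] introduced local modal regression. Zhao et al. [3] used the modal criterion for selection in varying coefficient models, and Lv, Yang and Guo [4] used it with a SCAD penalty in model (1). Wang et al. [5] proved an oracle property for a quasi-likelihood spline estimator, assuming smoothness above two, undersmoothing, and smooth projections of the linear covariates. Boente and Martínez [6] studied robust selection in the same model.

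Xia and Zhang [1] combined the modal criterion with an adaptive bridge penalty. Their oracle property consists of a convergence rate, sparsity and asymptotic normality. Their argument has a separate step for each: a cubic expansion on a sphere, an analysis of the signs of partial derivatives, and an elimination of the spline coefficients followed by a Lindeberg check.

We replace these steps by one estimate for the score. Testing it in the radial direction gives the rate. Testing it against the residual of $X$ gives the limit law, through the ordinary central limit theorem. The irrelevant covariates enter neither computation. No entropy bound, Bernstein inequality or partitioned inverse is used, and only two textbook estimates for splines are quoted.

The statement in [1] cannot be proved as printed. One of its hypotheses is contradictory, and after the natural repair its normal limit is false in general. We therefore derive the true limit and determine when it agrees with the printed one. Remarks 1 and 2 list the differences in hypotheses.

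The individual devices are known. The local formulation is that of Fan and Li [7]. Radial arguments and score linearization in growing dimension appear in Portnoy [8] and He and Shao [9], and the second moment bound for series in Newey [10]. Covariate residuals are a standard tool, as in [5], and the product form of the bias is familiar from Donald and Newey [11]. Lemma 1 adapts arguments of Hu et al. [12] and Chen, Xu and Ye [13]. Lemma 3 uses the band matrix argument of Demko, Moss and Smith [14]. Our contribution is their arrangement into a short complete proof, together with the corrected limit.

## 2. Variable Selection Method

We observe $n$ independent copies of $(Y,X,Z)$. Write $\mathbb P_n$ for the sample mean and $P$ for expectation over a new observation. Let $\phi$ be the $N(0,h^2)$ density, with $h$ fixed. The proofs use only that its first three derivatives are bounded.

Let $B=(B_1,\dots,B_{K+m+1})^T$ be the B-splines of degree $m$ on $[0,1]$ with $K$ interior knots. A parameter is a list of blocks

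$$\theta=(\theta_j)=(\beta_1,\dots,\beta_{p_n},\eta_1,\dots,\eta_{d_n}),$$

where each $\eta_l$ is a spline with $\mathbb P_n\eta_l(Z_l)=0$. For a function, $|\cdot|$ is the $L^2[0,1]$ norm, which is the norm $\|\cdot\|_H$ of [1]. For vectors and matrices it is the Euclidean norm, and $|\theta|^2=\sum_j|\theta_j|^2$. Put $f_\theta=X^T\beta+\sum_l\eta_l(Z_l)$. The criterion is

$$L(\theta)=\mathbb P_n\phi(Y-f_\theta)-\sum_j\mu_j|\theta_j|^\zeta,\qquad 0<\zeta<1.\tag{2}$$

The penalty levels $\mu_j>0$ include the adaptive weights and may depend on the data in any way.

The true value is $\theta^0=(\beta^0,g_1,\dots,g_{d_n})$. Its nonzero blocks are $\beta^0_1,\dots,\beta^0_{s_1}$ and $g_1,\dots,g_{s_2}$, and $A$ denotes their index set. Write $W=(X_A,Z_1,\dots,Z_{s_2})$ for the relevant covariates. The nonzero blocks and the law of $(W,\varepsilon)$ do not depend on $n$. Denote

$$F=E\{\phi''(\varepsilon)\mid W\},\qquad G=E\{\phi'(\varepsilon)^2\mid W\},\qquad g=\sum_{l\le s_2}g_l(Z_l),$$

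$$a_n=\max_{j\in A}\mu_j,\qquad b_n=\min_{j\notin A}\mu_j,\qquad \delta_n=n^{-r/(2r+1)}.$$

## 3. Asymptotic Properties of Variable Selection

Let $H_r$ be the Hölder class of order $r$ on $[0,1]$. The letters $c,C$ denote positive constants that do not depend on $n$. We use the following conditions.

**(C1)** For $l\le s_2$, $Eg_l(Z_l)=0$ and $g_l\in H_r$, where $r=m+\nu>1/2$ and $0<\nu\le1$.

**(C2)** Each $|X_k|\le C$, and each $Z_l$ has a density between $c$ and $C$ on $[0,1]$.

**(C3)** The knots are nonrandom, the ratio of the largest to the smallest spacing is bounded, and $K\asymp n^{1/(2r+1)}$.

**(C4)** $E\{\phi'(\varepsilon)\mid W\}=0$ and $F\le-c$.

**(C5)** For all $b\in\mathbb R^{s_1}$ and all $\eta_l\in L^2[0,1]$ with $E\eta_l(Z_l)=0$,

$$E\Big(b^TX_A+\sum_{l\le s_2}\eta_l(Z_l)\Big)^2\ge c\Big(|b|^2+\sum_{l\le s_2}|\eta_l|^2\Big).$$

**(C6)** Either $r>1$, or each pair $(Z_l,Z_{l'})$ with $l<l'\le s_2$ has a bounded density.

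**Remark 1** Conditions (C1)–(C4) are what we need of (B1)–(B6) in [1]. We read $K=O(n^{1/(2r+1)})$ there as an exact order, since the rate fails for bounded $K$. The bound $F\le-c$ follows from (B5) because the covariates have compact support.

Conditions (C5) and (C6) are not listed in [1]. Some identifiability condition like (C5) is unavoidable, because (B2) permits $Z_1=Z_2$. Condition (C6) is used only for the limit law, and we do not claim that it is necessary. Both hold under the customary assumptions that the relevant $Z_l$ have a joint density between two positive constants and that no nonzero $b^TX_A$ is a centered additive function of them.

We begin with the rate, for which $p_n$ and $d_n$ are unrestricted.

**Theorem 1** Assume (C1)–(C5) and $\sqrt K a_n\xrightarrow{P}0$. There is a sequence $\hat\theta$ which, with probability tending to one, is a local maximizer of $L$, and

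$$|\hat\theta-\theta^0|=O_p(\delta_n+a_n).$$

This estimator is sparse for any positive penalties. With larger penalties on the irrelevant blocks, so is every local maximizer that converges at the rate $\delta_n$.

**Theorem 2** Assume the conditions of Theorem 1.

(i) The sequence in Theorem 1 can be chosen with $\hat\theta_j=0$ for all $j\notin A$.

(ii) Suppose also that $\log d_n=o(n/K)$ and $b_n/\delta_n^{2-\zeta}\xrightarrow{P}\infty$. Then any sequence of local maximizers with $\max_j|\hat\theta_j-\theta_j^0|=O_p(\delta_n)$ has $\hat\theta_j=0$ for all $j\notin A$, with probability tending to one.

For the limit law, give functions of $W$ the inner product $\langle u,v\rangle=-P(Fuv)$. Its norm $\|\cdot\|$ is equivalent to that of $L^2(P)$. Let $\mathcal G$ be the space of sums $\sum_{l\le s_2}\eta_l(Z_l)$ with $\eta_l\in L^2$ and $P\eta_l=0$. It is closed by (C5). Let $\mathcal G_n$ be the subspace in which the $\eta_l$ are splines, and let $\Pi$ and $\Pi_n$ be the orthogonal projections onto $\mathcal G$ and $\mathcal G_n$. Define

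$$\breve X=X_A-\Pi X_A,\qquad \Sigma=P(F\breve X\breve X^T),\qquad \Gamma=P(G\breve X\breve X^T),\qquad \tau=P(F\breve X).$$

Define $\breve X_n,\Sigma_n,\tau_n$ in the same way from $\Pi_n$. By (C5), $\Sigma$ and $\Sigma_n$ are nonsingular. The matrices called $\Sigma$ and $\Gamma$ in [1] are the spline versions, which converge to ours. Finally, put

$$\kappa_n=\Sigma_n^{-1}P(F\breve X_n g),\qquad \sigma^2=Pg^2.$$

**Theorem 3** Assume (C1)–(C6) and $\sqrt n\,a_n\xrightarrow{P}0$. Let $\hat\theta$ be the estimator of Theorem 2(i), or any other sequence of local maximizers that vanish outside $A$ with probability tending to one and satisfy $|\hat\theta-\theta^0|=O_p(\delta_n)$. Then

$$\sqrt n(\hat\beta_A-\beta_A^0-\kappa_n)\xrightarrow{D}N\big(0,\ \Sigma^{-1}(\Gamma+\sigma^2\tau\tau^T)\Sigma^{-1}\big).$$

**Corollary 1** In the setting of Theorem 3, the limit asserted in [1],

$$\sqrt n(\hat\beta_A-\beta_A^0)\xrightarrow{D}N(0,\Sigma^{-1}\Gamma\Sigma^{-1}),\tag{3}$$

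holds if and only if $\sigma\tau=0$ and $\sqrt n\kappa_n\to0$. In particular, it holds if $\varepsilon$ is independent of $W$, $EX_A=0$, and the additive components of $\Pi X_A$ are Hölder of some order above $1/2$.

**Remark 2** Three further points concern the comparison with [1].

(a) The estimator in [1] is defined by an arg max, but the proof there concludes with a local maximizer. Example 1 shows that the global reading is false.

(b) In [1], $a_n$ and $b_n$ are the maximum and minimum of the same set, so the requirements $\sqrt n a_n\to0$ and $\sqrt n b_n\to\infty$ in (B8) are incompatible. We keep the first and do not need the second.

(c) With tuning parameters $\lambda_j$ and weights $w_j$, the criterion displayed in [1] has $\mu_j=\lambda_jw_j/n$, while its proofs use $\mu_j=\lambda_jw_j$. Let $\bar a_n=\max_{j\in A}\lambda_j$, and suppose the relevant weights are $O_p(1)$, as they are with a consistent pilot estimator. In either scaling, $\sqrt n\bar a_n\to0$ gives the penalty condition of Theorem 3.

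For the displayed criterion, sparsity and the rate $\delta_n+\bar a_n$ hold for all tuning parameters. If $\bar a_n\le1$, use Theorems 1 and 2. If $\bar a_n>1$, the point $\theta=0$ is a local maximizer by Lemma 1, and its error is $O(\bar a_n)$. For the other scaling we prove the rate when $\sqrt K\bar a_n\to0$, and make no claim for larger penalties.

## 4. Examples

In these examples all blocks are relevant, $a_n=o(n^{-1/2})$, and (C1)–(C6) hold. The variable $\xi$ takes the values $\pm1$ with equal probabilities, and $\xi,Z,\varepsilon$ are independent.

**Example 1 (global maximizers).** Take $d_n=0$ and $X=\xi$. Let $\varepsilon$ equal $0,10h,-10h$ with probabilities $1/5,2/5,2/5$. Then $L(\beta^0+t)$ converges to $E\phi(\varepsilon-t)$, uniformly on compact sets. The limit is larger at $t=10h$ than at $t=0$, so a global maximizer is not consistent.

In the next two examples $p_n=d_n=1$, $Z$ is uniform, $g=Z-1/2$ and $\varepsilon\sim N(0,1)$.

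**Example 2 (the variance term).** Take $X=1+\xi$. Then $\Pi_nX=0$, $\kappa_n=0$, $\tau=F$ and $\Sigma=2F$. The limiting variance exceeds that in (3) by $\sigma^2\tau^2/\Sigma^2=1/48$. The excess comes from centering the splines empirically in a model without an intercept.

**Example 3 (the bias term).** Take $m=0$ and $r=1$, with $J\asymp n^{1/3}$ equal knot intervals, where $J$ is a power of two. Let $X=\xi+q(Z)$, where

$$q(z)=-\sum_{j\ge1}2^{-j/4}\sin(2\pi2^jz).$$

Here $\tau=0$, and $g-\Pi_ng$ is the sawtooth $-\sum_{k\ge1}\sin(2\pi kJZ)/(\pi kJ)$. All terms in Parseval's formula are nonnegative, and the term $k=1$ gives

$$\kappa_n\,P\breve X_n^2=P\{q\,(g-\Pi_ng)\}\ge\frac{J^{-5/4}}{2\pi}.$$

Thus $\sqrt n\kappa_n\ge cJ^{1/4}\to\infty$. Every local maximizer with the rate of Theorem 1 therefore violates (3).

## 5. Proof of Theorems

Write $\delta=\delta_n$. By (C1) and (C3),

$$\delta\asymp K^{-r}\asymp\sqrt{K/n},\qquad \sqrt K\delta\asymp\sqrt n\,\delta^2\asymp K^{1/2-r}\to0.\tag{4}$$

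The B-splines are nonnegative and sum to one, and $B_i$ is supported on at most $m+1$ consecutive knot intervals. We use two standard estimates [15], valid under (C3).

**(S1)** $c|\gamma|^2\le K\int_0^1(\gamma^TB)^2\le C|\gamma|^2$ for all $\gamma$.

**(S2)** A function in $H_{r'}$, with $0<r'\le m+1$, is within $O(K^{-r'})$ of a spline in the supremum norm.

**Lemma 1** (i) A local maximizer of $L$ among the parameters that vanish outside a given set of blocks is a local maximizer of $L$.

(ii) Let $\theta$ be a local maximizer, and let $f_j$ be the contribution of block $j$ to $f_\theta$. Then $\mu_j|\theta_j|^\zeta\le C\,\mathbb P_nf_j^2$.

**Proof** For a given sample, the first term of (2) is Lipschitz in $\theta$, with some constant $M$. Changing blocks outside the given set from $0$ to $\theta_j$ changes $L$ by at most $\sum_j(M|\theta_j|-\mu_j|\theta_j|^\zeta)$. Since $\zeta<1$, this is nonpositive for small $\theta_j$, which proves (i).

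For (ii), replace $\theta_j$ by $(1+t)\theta_j$. The second derivative of $L$ at $t=0$ is

$$\mathbb P_n\phi''(Y-f_\theta)f_j^2+\zeta(1-\zeta)\mu_j|\theta_j|^\zeta.$$

It must be nonpositive, and $\phi''$ is bounded. ∎

Choose nonrandom splines $g_l^*$ with $\|g_l-g_l^*\|_\infty\le C\delta$, and put $g^*=\sum_{l\le s_2}g_l^*(Z_l)$. Collect the regressors and the approximation error in one vector,

$$e=\big(X_A^T,\ \sqrt KB(Z_1)^T,\ \dots,\ \sqrt KB(Z_{s_2})^T,\ (g-g^*)/\delta\big)^T.$$

Then $|e|^2\le CK$, and $\|t^Te\|\le C|t|$ by (S1). Let $\Theta_A$ be the space of parameters that vanish outside $A$. For $\theta\in\Theta_A$, (S1) gives representations

$$f_\theta=t_1^Te,\quad |t_1|\le C|\theta|,\qquad\qquad f_\theta-f_{\theta^0}=t_2^Te,\quad |t_2|\le C(|\theta-\theta^0|+\delta).\tag{5}$$

For a nonrandom vector or matrix function $\psi$, Chebyshev's inequality gives $|(\mathbb P_n-P)\psi|=O_p(\|\psi\|_\infty/\sqrt n)$, where $\|\psi\|_\infty=\sup|\psi|$. In particular, by (4) and (C4),

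$$|(\mathbb P_n-P)e|=O_p(\delta),\qquad |\mathbb P_n\phi'(\varepsilon)e|=O_p(\delta),\qquad |(\mathbb P_n-P)ee^T|=o_p(1).\tag{6}$$

**Lemma 2** Let $v$ be a nonrandom vector function of $W$, which may depend on $n$. Uniformly over all $t$, with $u=t^Te$,

$$\mathbb P_n\phi'(\varepsilon-u)v=\mathbb P_n\phi'(\varepsilon)v+\langle u,v\rangle+O_p\big(\|v\|_\infty(\delta^2+|t|^2)\big).$$

**Proof** We have $\langle u,v\rangle=-P\phi''(\varepsilon)uv$. By Taylor's formula, the remainder is therefore at most

$$|(\mathbb P_n-P)\phi''(\varepsilon)ve^T|\,|t|+C\|v\|_\infty\,t^T(\mathbb P_nee^T)t.$$

The first term is $O_p(\|v\|_\infty\delta|t|)$ by Chebyshev's inequality. The second is $O_p(\|v\|_\infty|t|^2)$ by (6) and $\|t^Te\|\le C|t|$. ∎

**Proof of Theorem 1** Let $\theta^*\in\Theta_A$ have relevant blocks $\beta_k^0$ and $g_l^*-\mathbb P_ng_l^*$. Then $|\theta^*-\theta^0|=O_p(\delta)$. Put $\rho=\{(\delta+a_n)/\sqrt K\}^{1/2}$, so that

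$$\sqrt K\rho=o_p(1),\qquad \delta+a_n=o_p(\rho).$$

Let $\hat\theta$ maximize $L$ on the closed ball in $\Theta_A$ with center $\theta^*$ and radius $\rho$. Write $\Delta=\hat\theta-\theta^*$ and $\hat u=f_{\hat\theta}-f_{\theta^0}$.

With probability tending to one, the relevant blocks are bounded away from zero on this ball. The penalty is then differentiable on $\Theta_A$ there, with gradient at most $Ca_n$. The derivative of $L$ at $\hat\theta$ in the outward direction $\Delta$ is nonnegative, so

$$\mathbb P_n\phi'(\varepsilon-\hat u)f_\Delta\le Ca_n|\Delta|.$$

Apply Lemma 2 with $v=e$, and multiply by the coefficient vector of $f_\Delta$ in (5). Since $\|\hat u-f_\Delta\|=O_p(\delta)$, we obtain from (6)

$$\|f_\Delta\|^2\le O_p\big(\delta+a_n+\sqrt K\delta^2+\sqrt K|\Delta|^2\big)|\Delta|=O_p(\delta+a_n)|\Delta|+o_p(1)|\Delta|^2.$$

Each spline block $\eta$ of $\Delta$ has $|P\eta|=|(\mathbb P_n-P)\eta|=O_p(\delta)|\eta|$, by (5) and (6). Subtracting these means and applying (C5) gives $\|f_\Delta\|\ge(c-o_p(1))|\Delta|$. Hence

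$$|\Delta|=O_p(\delta+a_n)=o_p(\rho).$$

Thus $\hat\theta$ is interior to the ball with probability tending to one. By Lemma 1(i), it is then a local maximizer of $L$. ∎

**Proof of Theorem 2** Part (i) holds by construction.

For (ii), the inequality $\exp(x)\le1+2x$ on $[0,1]$ gives $E\exp\{n\mathbb P_nB_i(Z_l)\}\le\exp(Cn/K)$. By Markov's inequality, $\max_{i,l}\mathbb P_nB_i(Z_l)\le(C+1)/K$ outside an event of probability at most $d_n(K+m+1)\exp(-n/K)\to0$.

Since $(\gamma^TB)^2\le\sum_i\gamma_i^2B_i$, (S1) then gives $\mathbb P_nf_j^2\le C|\theta_j|^2$ for every spline block. The same bound holds for linear blocks by (C2). By Lemma 1(ii), any nonzero irrelevant block of a local maximizer satisfies $|\theta_j|^{2-\zeta}\ge cb_n$. The assumed rate excludes this with probability tending to one. ∎

The last lemma lets us apply Lemma 2 to the residual. When $r>1$, only its first paragraph is needed.

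**Lemma 3** Under (C1)–(C6), $\delta^2\|\breve X_n\|_\infty=o(n^{-1/2})$.

**Proof** Fix $k\le s_1$ and write $\Pi_nX_k=\sum_lq_l(Z_l)$ with centered splines $q_l$. By (C5), $|q_l|\le C$, so $\|q_l\|_\infty\le C\sqrt K$ by (S1). This suffices for $r>1$, by (4).

Now suppose the bivariate densities are bounded. By (4), it suffices to show $\|q_l\|_\infty\le C$. Write

$$q_l=X_k-\breve X_{n,k}-\sum_{l'\ne l}q_{l'}.$$

Each term on the right has inner product $O(1/K)$ with $B_i(Z_l)$, uniformly in $i$. For $X_k$ this follows from (C2), and for $q_{l'}$ from the density bound. For $\breve X_{n,k}$, orthogonality to $B_i-PB_i$ gives $\langle\breve X_{n,k},B_i\rangle=\langle\breve X_{n,k},1\rangle PB_i$.

Thus, if $q_l=\gamma^TB$ and $M=(K\langle B_i,B_{i'}\rangle)$, the entries of $M\gamma$ are bounded. The matrix $M$ is symmetric, has $M_{ii'}=0$ for $|i-i'|>m$, and has spectrum in $[c,C]$ by (S1). In the series

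$$M^{-1}=C^{-1}\sum_{j\ge0}(I-M/C)^j,$$

the $j$th power has at most $2jm+1$ nonzero entries per row, each of size at most $(1-c/C)^j$. So $M^{-1}$ has bounded absolute row sums, and $\|q_l\|_\infty\le\max_i|\gamma_i|=O(1)$. ∎

**Proof of Theorem 3** Again put $\hat u=f_{\hat\theta}-f_{\theta^0}$. For $k\le s_1$, differentiate $L$ at $\hat\theta$ in the direction with $k$th linear block $1$, spline blocks $-(q_l-\mathbb P_nq_l)$, and all other blocks zero. Here the $q_l$ are as in Lemma 3. This direction lies in $\Theta_A$ and has norm $O_p(1)$. Stationarity therefore gives

$$\mathbb P_n\big\{\phi'(\varepsilon-\hat u)(\breve X_n+\mathbb P_n\Pi_nX_A)\big\}=O_p(a_n).$$

We have $\mathbb P_n\Pi_nX_A=O_p(n^{-1/2})$, and $\mathbb P_n\phi'(\varepsilon-\hat u)=O_p(\delta)$ by Lemma 2 with $v=1$. Their product is negligible. Lemma 2 with $v=\breve X_n$, together with Lemma 3, now yields

$$\mathbb P_n\phi'(\varepsilon)\breve X_n+\langle\hat u,\breve X_n\rangle=o_p(n^{-1/2}).\tag{7}$$

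Write $\hat u=X_A^T(\hat\beta_A-\beta_A^0)+\hat g-g$, where $\hat g$ is the fitted additive part. Since $\mathbb P_n\hat g=0$ and $Pg=0$, (5) and (6) give

$$P\hat g=-\mathbb P_ng-(\mathbb P_n-P)(\hat g-g)=-\mathbb P_ng+O_p(\delta^2).$$

The function $\hat g-P\hat g$ lies in $\mathcal G_n$ and is orthogonal to $\breve X_n$. Hence

$$\langle\hat u,\breve X_n\rangle=-\Sigma_n(\hat\beta_A-\beta_A^0-\kappa_n)+\tau_n\mathbb P_ng+O_p(\delta^2).$$

Substituting in (7) and using (4),

$$\Sigma_n\sqrt n(\hat\beta_A-\beta_A^0-\kappa_n)=\sqrt n\,\mathbb P_n\{\phi'(\varepsilon)\breve X_n+\tau_ng\}+o_p(1).\tag{8}$$

Lipschitz functions are dense in $L^2$, so (S2) gives $\|\breve X_n-\breve X\|\to0$. Therefore $\Sigma_n\to\Sigma$ and $\tau_n\to\tau$. The summand in (8) is centered and converges in $L^2(P)$ to $\phi'(\varepsilon)\breve X+\tau g$. Replacing it by this limit changes the right side by $o_p(1)$.

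The two terms of the limit are uncorrelated by (C4), so its covariance is $\Gamma+\sigma^2\tau\tau^T$. The central limit theorem for independent, identically distributed vectors completes the proof. ∎

**Proof of Corollary 1** The sufficiency of the two conditions follows from Theorem 3. Conversely, (3) and Theorem 3 force $\sqrt n\kappa_n$ to be bounded. Comparing the two normal limits along convergent subsequences gives $\sqrt n\kappa_n\to0$ and $\sigma\tau=0$.

If $\varepsilon$ is independent of $W$, then $F$ is constant and $\tau=F\,EX_A$. By orthogonality,

$$|P(F\breve X_ng)|=|\langle\breve X_n-\breve X,\ g-\Pi_ng\rangle|\le C\delta\,\|\Pi X_A-\Pi_nX_A\|.$$

Under the stated Hölder condition, the last norm is $o(K^{-1/2})$ by (S2). Since $\sqrt n\delta\asymp\sqrt K$, we obtain $\sqrt n\kappa_n\to0$. ∎

## 6. Conclusion

With a fixed number of identifiable relevant components and small penalties on them, the rate and the limit law of a local bridge penalized modal estimator follow from one linearization of the score. Sparsity follows from the shape of the penalty at zero. Under (C1)–(C6) and $\sqrt n a_n\xrightarrow{P}0$, the normal limit stated in [1] holds precisely when the spline bias and the centering term are negligible. Otherwise Theorem 3 gives its replacement.
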